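\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cl}{Corollary}
\theoremstyle{definition}
\newtheorem{nt}{Note}
\newtheorem{rmk}{Remark}
\newtheorem*{ntn}{Notation}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Function Approximations of Deep Learning by Ordered Half-Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Huang's theorem that ReLU (rectified linear unit) networks with $2n$ hidden layers approximate every continuous function of $n$ variables. We take finitely many sample points, order them by decreasing distance from the origin, and assign one half-space to each. A single formula then gives a network whose output is an exact weighted average of nearby sample values. The proof uses only compactness, the expansion of a square and a telescoping sum. It gives uniform approximation on any compact set, and two hidden layers are enough. The accompanying results on forests and Haar wavelets are also recovered, and the construction is carried over to sigmoid units.
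\end{abstract}

\section{Introduction}
The ability to approximate arbitrary continuous functions is among the first facts taught about deep learning, so it is useful to have a proof in which the role of every neural unit can be seen. Huang \cite{Huang} explained this ability by region dividing. His general conclusion \cite[Theorem 5]{Huang} is that a ReLU network with $2n$ hidden layers can approximate any continuous function on a closed set of $n$-dimensional space. His argument passes to a Haar wavelet approximation, cuts out each of its boxes with one layer per face, and controls the error by rotating families of hyperplanes towards the faces.

The known proofs of results of this type fall roughly into three kinds. The first kind needs only one hidden layer, but rests on substantial theorems of analysis: the Hahn--Banach and Riesz theorems with Fourier uniqueness \cite{Cybenko}, or the theorems of Stone and Weierstrass \cite{HSW,LLPS}. The second kind works on a grid. Replacing each box by a bump is quick \cite{Telgarsky}, but bounds only the integral of the error. A uniform bound requires the overlapping bumps to fit together, which has been arranged by networks for multiplication \cite{Yar17} or by a triangulation \cite{Yar18}; on a general compact set, the function is also extended to a cube first. The third kind is elementary and geometric. Monico \cite{Monico} treats three hidden layers of sigmoid units through three separation lemmas and an argument by contradiction. Sung \cite{Sung} obtains two hidden layers, for ReLUs as well, by averaging over the rotation group and then iterating as in Tietze's theorem. Hanin and Sellke \cite{HS} enlarge the domain of approximation by one small corner at a time, with a depth that grows as the error decreases.

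Our proof is of the third kind. It consists of one lemma on region dividing (Section 3) and one formula for the network (Section 4), each verified in a few lines. It needs no density theorem, grid, triangulation, extension of the function or limiting process. Afterwards we treat forests and Haar wavelets (Section 5) and sigmoid units (Section 6); the main proof does not depend on these two sections.

The conclusions are all known, and the two ingredients have precedents. Cutting small pieces off a set from the outside is the geometric idea of \cite{HS}, the closest work in method; chains of half-space tests were used earlier for classification \cite{Rojas}. The telescoping sum is an additive version of the product formula for partitions of unity in \cite[Theorem 2.13]{Rudin}. What is new, to our knowledge, is the resulting proof: the geometry is reduced to sorting by norm, and all the cuts are combined in a single layer.

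\section{Preliminaries}
We first fix the meaning of the theorem to be proved.

\begin{ntn}
The ReLU is $\sigma(t)=\max(0,t)$. For $x,p\in\R^n$ with $n\ge1$, the inner product is $p\cdot x$ and the Euclidean norm is $|x|$.
\end{ntn}

\begin{nt}
A network with $L$ hidden layers is a function $A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0$, where the $A_j$ are affine maps and $\sigma$ acts on each coordinate. There are no connections that skip a layer.
\end{nt}

\begin{nt}\label{nt:pad}
Since $\sigma\circ\sigma=\sigma$, a hidden layer with identity weights and zero biases can be inserted after any hidden layer without changing the output. Hence a network with two hidden layers can be written with exactly $L$ hidden layers for every $L\ge2$, in particular for $L=2n$.
\end{nt}

\begin{nt}
The closed set of \cite[Theorem 5]{Huang} has to be understood as bounded, as it is in the proof given there, which uses finitely many boxes. Indeed, every network is Lipschitz, so its error against $x^2$ on $\R$ is unbounded and has infinite integral. What remains true on unbounded closed sets is proved in Remarks \ref{rmk:closed} and \ref{rmk:L1}.
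\end{nt}

\begin{nt}
The error in \cite{Huang} is measured by an integral. We bound the maximum error, which on a compact set is stronger.
\end{nt}

\section{Region dividing by ordered half-spaces}
A ReLU of the first hidden layer is active on a whole half-space, so it cannot select a small region by itself. This section shows that it can do so when the half-spaces are used in a suitable order.

\subsection{The two-dimensional case}
An example shows the idea. Take a point $p\ne0$ of the plane, and the disc of radius $|p|$ about the origin. Draw the tangent line at $p$ and push it slightly inwards. The half-plane beyond this line is unbounded, yet it meets the disc only in a small cap around $p$. Thus, if everything outside the disc has already been dealt with, one line is enough to isolate the points near $p$. This suggests treating the sample points from the outermost to the innermost.

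\subsection{The $n$-dimensional case}

\begin{lem}\label{lem:order}
Let $K\subset\R^n$ be nonempty and compact, and let $\delta>0$. There are points $p_1,\dots,p_m\in K$ and affine functions $a_1,\dots,a_m$ with the following property. For every $x\in K$ there is an index $k$ such that
\begin{enumerate}
\item[\rm(a)] $a_k(x)>1$;
\item[\rm(b)] if $i\le k$ and $a_i(x)>0$, then $|x-p_i|<\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\eta=\delta^2/5$. For $p\in K$, define
\[
a_p(x)=2+\frac{p\cdot(x-p)}{\eta},\qquad
U_p=\{x\in\R^n:\ a_p(x)>1,\ \ |x|^2<|p|^2+\eta\}.
\]
The set $U_p$ is open and contains $p$, so finitely many sets $U_{p_1},\dots,U_{p_m}$ cover $K$. Number them so that $|p_1|\ge\dots\ge|p_m|$, and write $a_i=a_{p_i}$.

Given $x\in K$, choose $k$ with $x\in U_{p_k}$; then (a) holds. If $i\le k$ and $a_i(x)>0$, then $|x|^2<|p_i|^2+\eta$ and $p_i\cdot(x-p_i)>-2\eta$, so
\[
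|x-p_i|^2=\bigl(|x|^2-|p_i|^2\bigr)-2\,p_i\cdot(x-p_i)<\eta+4\eta=\delta^2.\qedhere
\]
\end{proof}

\section{Function approximations}
The functions $a_i$ of Lemma \ref{lem:order} will form the first hidden layer. The second hidden layer enforces their order.

\begin{thm}\label{thm:main}
Let $K\subset\R^n$ be nonempty and compact, let $f:K\to\R$ be continuous, and let $\varepsilon>0$. There is a ReLU network $g$ with two hidden layers, and hence also one with exactly $2n$ hidden layers, such that $|g(x)-f(x)|\le\varepsilon$ for all $x\in K$.
\end{thm}

\begin{proof}
By uniform continuity, choose $\delta>0$ such that $|f(x)-f(p)|\le\varepsilon$ whenever $x,p\in K$ and $|x-p|<\delta$. Take $p_i$ and $a_i$ from Lemma \ref{lem:order}, and set
\begin{equation}\label{eq:net}
r_i=\sigma\bigl(1-\sigma(a_1)-\dots-\sigma(a_i)\bigr),\qquad
g=\sum_{i=1}^m (r_{i-1}-r_i)\,f(p_i),
\end{equation}
where $r_0=1$. This is a network with first hidden layer $\sigma(a_1),\dots,\sigma(a_m)$ and second hidden layer $r_1,\dots,r_m$. By Note \ref{nt:pad}, it can also be written with $2n$ hidden layers.

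Fix $x\in K$, and let $k$ be as in Lemma \ref{lem:order}. Since $\sigma$ is nonnegative and nondecreasing, (a) gives
\[
1=r_0(x)\ge r_1(x)\ge\dots\ge r_k(x)=\dots=r_m(x)=0.
\]
So the weights $r_{i-1}(x)-r_i(x)$ are nonnegative and sum to $1$. The $i$th weight vanishes unless $i\le k$ and $a_i(x)>0$, and in that case $|f(p_i)-f(x)|\le\varepsilon$ by (b). Thus $g(x)$ is a weighted average of numbers within $\varepsilon$ of $f(x)$, and $|g(x)-f(x)|\le\varepsilon$.
\end{proof}

\begin{rmk}
In words, the input carries one unit of weight past the sample points, from the outermost inwards. The point $p_i$ takes the amount $\sigma(a_i)$, or all that is left if this is less, and $r_i$ is the remainder. Once the remainder is zero, later half-spaces cannot affect the output. This replaces the layer-by-layer exclusion of regions in \cite[Theorem 3]{Huang}.
\end{rmk}

\begin{rmk}\label{rmk:closed}
Let $f$ be continuous on an arbitrary nonempty closed set $F$. Applying Theorem \ref{thm:main} to $F\cap\{|x|\le j\}$ with $\varepsilon=1/j$, for all large integers $j$, gives networks that converge to $f$ uniformly on every bounded subset of $F$.
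\end{rmk}

\begin{rmk}
Each hidden layer has one unit per sample point. If $K$ lies in the unit ball, any finite subset of $K$ that comes within $\eta/3$ of every point of $K$ can serve as the sample set. So $m=O(\delta^{-2n})$ suffices for fixed $n$ as $\delta\to0$. Grid constructions need only $O(\delta^{-n})$ cells; our gain is in the proof, not in the width.
\end{rmk}

\section{Forests and Haar wavelets}
The two interpretations of deep learning in \cite{Huang} were not needed above, but both can be obtained briefly. Corollary \ref{cl:forest} corresponds to \cite[Theorem 4]{Huang}, and Lemma \ref{lem:haar} to \cite[Lemma 4]{Huang}.

\begin{cl}\label{cl:forest}
Let a nonempty finite set $K\subset\R^n$ be divided into categories. There are a forest, with one decision tree per category, and a network with two hidden layers and one output per category, which both compute the indicator functions of the categories exactly on $K$.
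\end{cl}

\begin{proof}
Apply Lemma \ref{lem:order} with $\delta$ smaller than every distance between distinct points of $K$, and let $f$ be the indicator function of a category. The proof of Theorem \ref{thm:main} now works with $\varepsilon=0$, so $g=f$ on $K$. The hidden layers in \eqref{eq:net} do not depend on $f$, so all categories can share them.

The tree for $f$ tests $a_1(x)>0,\ a_2(x)>0,\dots$ in turn. It returns $f(p_i)$ at the first successful test, and $0$ if there is none; such a tree is a decision list \cite{Rivest}. For $x\in K$, the first success occurs at some $i\le k$ by (a), and then $p_i=x$ by (b).
\end{proof}

A finite Haar expansion is a linear combination of indicator functions of bounded boxes. It has jumps in general, so here the error is measured by an integral. The following argument is folklore (see \cite{Telgarsky} for a version) and is included for completeness.

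\begin{lem}\label{lem:haar}
Let $h$ be a finite linear combination of indicator functions of bounded axis-parallel boxes in $\R^n$, and let $\varepsilon>0$. There is a network $g$ with two hidden layers, and hence one with $2n$, such that $\int_{\R^n}|g-h|\le\varepsilon$.
\end{lem}

\begin{proof}
Networks of equal depth can be placed side by side and combined linearly, so it suffices to treat one box. Its boundary has measure zero, so we may take it to be $\prod_j[\alpha_j,\beta_j]$. For $t>0$, the network
\[
\sigma\Bigl(1-\frac1t\sum_{j=1}^n\bigl(\sigma(\alpha_j-x_j)+\sigma(x_j-\beta_j)\bigr)\Bigr)
\]
takes values in $[0,1]$, equals $1$ on the box, and vanishes outside $\prod_j[\alpha_j-t,\beta_j+t]$. The integral of its error is at most the difference of the two volumes, which tends to $0$ with $t$.
\end{proof}

\begin{rmk}\label{rmk:L1}
Such functions $h$ are dense in $L^1(\R^n)$. After extension by zero, every integrable function on a closed set, bounded or not, is therefore approximated in the integral sense by networks with two, or $2n$, hidden layers.
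\end{rmk}

\section{Generalizations to sigmoid units}
Let $S:\R\to[0,1]$ be continuous and nondecreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Monico \cite{Monico} raised the possibility of an elementary proof for two hidden layers of such units, and Sung \cite{Sung} gave one for strictly monotone $S$. Formula \eqref{eq:net} gives another.

\begin{cl}
For $K$ and $f$ as in Theorem \ref{thm:main}, networks with two hidden layers of units $S$ approximate $f$ uniformly on $K$ with arbitrary precision.
\end{cl}

\begin{proof}
Let $\varepsilon,\gamma>0$, and take $p_i$ and $a_i$ as in the proof of Theorem \ref{thm:main}. Choose $\mu>0$ with $S(\mu/2)\ge1-\gamma$ and $S(-\mu/4)\le\gamma$. Since $S$ is uniformly continuous, we can then choose $\lambda>0$ so large that $S(\lambda/2)\ge3/4$ and that $S$ varies by at most $\gamma/m$ on every interval of length $\mu S(-\lambda/2)$. Put
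\[
u_j=S\bigl(\lambda(a_j-\tfrac12)\bigr),\qquad
r_i=S\bigl(\mu(\tfrac12-u_1-\dots-u_i)\bigr),\qquad
g=\sum_{i=1}^m w_i\,f(p_i),
\]
where $r_0=S(\mu/2)$ and $w_i=r_{i-1}-r_i\ge0$.

Fix $x\in K$, let $k$ be as in Lemma \ref{lem:order}, and evaluate everything at $x$. By (a), $u_k\ge3/4$, so $0\le r_m\le r_k\le\gamma$. Hence the total weight $r_0-r_m$ lies in $[1-2\gamma,1]$, and the indices $i>k$ carry weight at most $\gamma$ in all. If $a_i\le0$, then $u_i\le S(-\lambda/2)$ and so $w_i\le\gamma/m$; these indices also carry weight at most $\gamma$ in all. Every other index satisfies $|f(p_i)-f(x)|\le\varepsilon$ by (b). With $M=\max_K|f|$, we obtain
\[
|g(x)-f(x)|\le\sum_{i=1}^m w_i\,|f(p_i)-f(x)|+M\Bigl(1-\sum_{i=1}^m w_i\Bigr)
\le\varepsilon+4M\gamma+2M\gamma.
\]
Since $\varepsilon$ and $\gamma$ are arbitrary, the corollary follows.
\end{proof}

\section{Summary}
When the sample points are sorted by norm, one half-space per point is enough to divide a compact set into small regions. One more layer of ReLUs turns these ordered half-spaces into an exact partition of unity. These two facts prove the approximation theorem of \cite{Huang}, with uniform error and with two hidden layers in every dimension. The same construction also gives the classification result and the sigmoid case.

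\end{document}
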